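# How Many Distinct Weights Does a Neural Network Need to Match the Best Trigonometric Approximation?

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many different values the inner weights of a one-hidden-layer network must take when its thresholds and output weights are unrestricted. Consider $m\ge2$ inputs and a $C^\infty$ sigmoid. To approximate every periodic $f$ in $L^p$ with error at most $E_n(f)_p+2^{-n}\|f\|_p$, where $E_n$ is the best trigonometric approximation of total degree $n$, the number of values required has exact order $n^{1-1/j}/j$, with $j=\min\{m,\lfloor\log n\rfloor\}$. The constants are absolute, so the order is $n/\log n$ in every dimension $m\ge\log n$. For reproducing all algebraic polynomials of degree $k$, with a common scale factor allowed in the weights, we find the number of values asymptotically, uniformly in the dimension. It is $(1+o(1))k/\log k$ whenever $m\ge\log k$.

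**Key words** Best trigonometric approximation, neural networks, ridge functions, universal sets, weight sharing.

## 1 Introduction

Feedforward networks with one hidden layer and a sigmoidal activation are universal approximators [2, 3]. With $m$ inputs, such a network has the form

$$N(x)=\sum_{i=1}^{S}c_i\,\phi(w_i\cdot x+\theta_i),\qquad x\in\mathbb R^m. \tag{1}$$

We call the coordinates of the vectors $w_i$ the *inner weights*. The function $\phi$ is a *sigmoid* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

Building on Suzuki [4], Wang and Xu [1] constructed a logistic network with error at most $2E_n(f)$. Every weight vector in it is one fixed multiple of an integer frequency $r$ with $|r|\le n$. However wide the network is, its inner weights therefore take at most $2n+1$ values. This suggests a question: *what is the smallest set of inner weights with which a network can compete with $E_n(f)$?*

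Quantitative results usually count neurons. The constructions of Mhaskar [5] and of De Ryck, Lanthaler and Mishra [6] take their weights from grids, with a number of values proportional to the degree. Fu and Wang [7] obtain optimal rates with directions from spherical designs and do not restrict the values. Lin and Pinkus [8] characterize the direction sets that give density, and a finite set of values never does.

The closest quantitative results we know are combinatorial. Bárány, Harcos, Pach and Tardos [9] show that, for fixed $m$, order $q^{m/(m-1)}$ hyperplanes through the origin are needed to cover the lattice points of a ball of radius $q$. Alon, Bukh and Sudakov [10] construct, in a cyclic group of order $k$, a set of size $O(k^{1-1/m})$ containing a translate of every $m$-element subset. Through Lemma 3 below, this gives $O(k^{1-1/m})$ values for polynomials of degree $k$. That bound has the same order as the grid once $m\ge\log k$.

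In this paper we answer the question up to absolute constants, for all dimensions at once. A logarithmic saving persists however large $m$ is. For the underlying algebraic problem we also find the leading constant, by showing that a parameter count is asymptotically exact.

Section 2 states the results. Section 3 contains the lemmas, and Section 4 proves the theorems. Section 5 gives two examples, and Section 6 lists what remains open.

## 2 Notations and Main Results

Logarithms are natural, and $|r|=\sum_i|r_i|$. Norms $\|\cdot\|_p$ and the pairing $\langle\cdot,\cdot\rangle$ refer to normalized Lebesgue measure on $Q=[-\pi,\pi]^m$. We write $L^p_{2\pi}$ for the periodic $L^p$ functions, taken continuous if $p=\infty$. Let $T_n$ be the real trigonometric polynomials with frequencies $|r|\le n$, and put

$$E_n(f)_p=\inf_{t\in T_n}\|f-t\|_p,\qquad j(m,n)=\min\{m,\lfloor\log n\rfloor\}.$$

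**Theorem 1** *Let $m\ge2$, $n\ge8$ and $j=j(m,n)$.*

*(i) Let $\phi$ be a $C^\infty$ sigmoid. There is a hidden layer of $\binom{17n+m}{m}$ neurons whose inner weights take at most $Cn^{1-1/j}/j$ values, with $C$ absolute, that has the following property. For every $1\le p\le\infty$ and $f\in L^p_{2\pi}$, suitable output weights give*

$$\|f-N\|_p\le E_n(f)_p+2^{-n}\|f\|_p .$$

*(ii) Let $A\subset\mathbb R$ satisfy $1\le|A|\le n^{1-1/j}/(9j)$, and let $1\le p\le\infty$. There is a nonzero $t\in T_n$ such that*

$$\|t-N\|_p\ge2^{-j}\|t\|_p$$

*for every network (1) with inner weights in $A$, of any width and with any locally bounded Borel activation. For $p=2$, one can take $t$ orthogonal to all these networks.*

Let $\mathcal P_k$ be the real algebraic polynomials of degree at most $k$ in $m$ variables. A *form* is a real homogeneous polynomial. Call $A\subset\mathbb R$ *$(m,k)$-complete* if no nonzero form of degree $k$ vanishes on $A^m$, and let $a_m(k)$ be the least size of such a set.

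Equivalently, the powers $(w\cdot x)^k$, $w\in A^m$, span the forms of degree $k$. By Lemma 2, it is also equivalent that every element of $\mathcal P_k$ is a uniform limit on $Q$ of networks with a given $C^\infty$ sigmoid and inner weights in dilates of $A$.

**Theorem 2** *As $k\to\infty$, uniformly in $m\ge2$,*

$$a_m(k)=(1+o(1))\left(\frac{k^{j-1}}{(j-1)!}\right)^{1/j},\qquad j=j(m,k).$$

*In particular, $a_m(k)=(1+o(1))k/\log k$ for $m\ge\log k$. Moreover, a single set of $(1+o(1))k/\log k$ powers of two is $(m,k)$-complete for every $m$.*

**Remark 1** Since $2^{-j}>1/n$, Theorem 1 gives the exact order for every additive tolerance between $2^{-n}\|f\|_p$ and $\|f\|_p/n$. Replacing $E_n$ by $2E_n$ does not affect the lower bound, because $E_n(t)_p=0$. The hidden layer in (i) does not depend on $f$, and for fixed $m$ it has $O(n^m)$ neurons.

## 3 Lemmas

The first lemma passes from trigonometric to algebraic polynomials with no loss in the dimension. Its proof extrapolates a contraction in a parameter, a device familiar from analysis on the discrete cube [12].

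**Lemma 1** *For all $m,n,k$, all $1\le p\le\infty$ and all $t\in T_n$, there is $P\in\mathcal P_k$ with $\|t-P\|_p\le2^{15n-k}\|t\|_p$.*

*Proof* We use Bernstein's growth inequality. A polynomial of degree at most $n$, with values in a complex Banach space and norm at most $1$ on $[-1,1]$, has norm at most $(1+\sqrt2)^n$ at $i$ and at most $(2s)^n$ at $s>1$. The vector case follows from the scalar case by applying functionals.

For $z\in\mathbb C$ define functions of one variable by $h_{0,z}=1$ and

$$h_{r,z}(x)=e^{irzx}-\frac1{2\pi}\int_{-\pi}^{\pi}e^{irzy}\,dy\qquad(r\ne0).$$

Put

$$F_z(x)=\sum_r\hat t(r)\prod_{l=1}^mh_{r_l,z}(x_l)=\sum_{l\ge0}z^lP_l(x).$$

Then $F_1=t$, and $P_l$ is an algebraic polynomial of degree at most $l$. We claim that

$$\|F_z\|_p\le2^{15n}\|t\|_p\qquad(|z|=2). \tag{2}$$

Cauchy's estimate then gives $\|P_l\|_p\le2^{15n-l}\|t\|_p$, and the real part of $\sum_{l\le k}P_l$ is the required polynomial.

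To prove (2), let $\rho=e^{-2\pi}/9$ and

$$B(x,y)=\sum_{r\ne0}\rho^{|r|}h_{r,z}(x)e^{-iry}.$$

Since $|h_{r,z}|\le2e^{2\pi|r|}$, we have $|B|\le1/2$. Also, $B$ has mean zero in each variable. Let $\mathcal K_s$ be the integral operator on $Q$ with kernel

$$\prod_{l=1}^m\bigl(1+\operatorname{Re}B(x_l,y_l)+s\operatorname{Im}B(x_l,y_l)\bigr).$$

For $-1\le s\le1$ this kernel is nonnegative and has mean one in $x$ and in $y$. Hence $\mathcal K_s$ is a contraction on $L^p$.

Each univariate factor of $\mathcal K_s$ fixes constants, and a harmonic with $|r|\le n$ has at most $n$ nonconstant factors. So for $u\in T_n$, the function $\mathcal K_su$ is a polynomial in $s$ of degree at most $n$. Therefore $\|\mathcal K_iu\|_p\le(1+\sqrt2)^n\|u\|_p$.

Take $u=\sum_r\rho^{-|r|}\hat t(r)e^{ir\cdot x}$, so that $\mathcal K_iu=F_z$. The Poisson integral $\sum_rs^{|r|}\hat t(r)e^{ir\cdot x}$ has degree at most $n$ in $s$ and norm at most $\|t\|_p$ on $[-1,1]$. Thus $\|u\|_p\le(2/\rho)^n\|t\|_p$. Since $18(1+\sqrt2)e^{2\pi}<2^{15}$, we obtain (2). ∎

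The next lemma combines the criterion of [8] with the small-weight limit used in [5].

**Lemma 2** *Let $\phi$ be a $C^\infty$ sigmoid.*

*(a) If $A$ is $(m,k)$-complete and $\eta>0$, there are $\lambda>0$ and $\binom{k+m}{m}$ neurons with inner weights in $\lambda A$ whose span contains, for each $P\in\mathcal P_k$, a network with $\|P-N\|_\infty\le\eta\|P\|_1$.*

*(b) If $A$ is not $(m,k)$-complete, some form of degree $k$ is not a uniform limit on $Q$ of networks with inner weights in dilates of $A$.*

*Proof* (a) The functions $\phi,\phi',\dots,\phi^{(k)}$ are linearly independent. Otherwise $\phi$ would be a bounded exponential polynomial, hence almost periodic, and could not have two different limits.

The Taylor polynomials $\sum_{l\le k}\phi^{(l)}(\theta)(w\cdot x)^l/l!$, with $w\in A^m$ and $\theta\in\mathbb R$, span $\mathcal P_k$. Indeed, a nonzero functional annihilating them would give $\sum_l\phi^{(l)}(\theta)H_l(w)=0$, where the $H_l$ are forms of degree $l$, not all zero. By independence, each $w_1^{k-l}H_l(w)$ would vanish on $A^m$, contrary to completeness.

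Choose a basis among these Taylor polynomials. For each $|\alpha|\le k$, a combination of the corresponding neurons $\phi(w\cdot y+\theta)$ equals $y^\alpha+O(|y|^{k+1})$. Substituting $y=\lambda x$ and dividing by $\lambda^{|\alpha|}$ gives $x^\alpha+O(\lambda)$ on $Q$. All norms on $\mathcal P_k$ are equivalent, so any sufficiently small $\lambda$ works.

(b) Let a nonzero form $H$ of degree $k$ vanish on $A^m$. Then $H(\partial)$ annihilates all the networks, and hence their limits in the sense of distributions. But $H(\partial)H$ is a positive constant. ∎

We now construct small complete sets. Call $U\subset\mathbb Z$ *$(m,k)$-universal* if, for every vector $\beta$ of $m$ nonnegative integers with $|\beta|\le k$, there is an integer $v$ such that all $\beta_i+v$ lie in $U$. Call $U$ *$(\infty,k)$-universal* if this holds for every $m$.

**Lemma 3** *If $U$ is $(m,k)$-universal, then $A=\{2^u:u\in U\}$ is $(m,k)$-complete. In particular, $a_m(k)\le k+1$.*

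*Proof* Let a form $H$ of degree $k$ vanish on $A^m$. By homogeneity, $F(y)=H(y,1)$ vanishes at $(2^{\beta_1},\dots,2^{\beta_{m-1}})$ whenever $|\beta|\le k$. Expand $F$ in the Newton basis

$$\prod_{i<m}\ \prod_{0\le l<\alpha_i}(y_i-2^l),\qquad|\alpha|\le k.$$

If $F\ne0$, take a coordinatewise minimal $\alpha$ with a nonzero coefficient. Only that term survives at $\beta=\alpha$, and it is nonzero there. So $F=0$ and $H=0$. For the last assertion take $U=\{0,\dots,k\}$. ∎

The next proof uses the disjoint-translates argument of [10]. The new ingredient is an exponentially decreasing density, which makes the cost of a vector depend on the sum of its entries.

**Lemma 4** *As $k\to\infty$, uniformly for $\sqrt{\log k}\le m\le\infty$, there is an $(m,k)$-universal set of size at most $(1+o(1))\,e\,k^{1-1/j}/j$, where $j=j(m,k)$. For $m=\infty$ this bound is $(1+o(1))k/\log k$.*

*Proof* Put

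$$L=\log k,\quad L'=L-10\log L,\quad \nu=\min\{m,L'\},\quad h=\lceil k/L^2\rceil,\quad \kappa=e^{1-L'/\nu}\le1.$$

Include each integer $u\ge0$ in $U$ independently, with probability $\kappa\min\{1,e^{-\nu(u-2h)/k}\}$. Then

$$\mathbb E|U|\le\kappa(2h+1+k/\nu)=(1+o(1))\kappa k/\nu .$$

If $m<L'$, then $j=m$ and $\kappa=ek^{-1/m}L^{10/m}$, with $L^{10/m}\to1$. If $m\ge L'$, then $\kappa=1$ and both $\nu$ and $j$ are $(1+o(1))L$. In both cases the expectation satisfies the stated bound.

We use shifts $0\le v<h$. Given $\beta$, let $Y$ be the set of its entries if $\kappa<1$, and the set of its entries that are at least $h$ if $\kappa=1$. In the second case the other entries are shifted into $[0,2h]$, all of whose integers lie in $U$.

In both cases $|Y|\le L^2$, the elements of $Y$ sum to at most $k$, and $\kappa^{|Y|}\ge\kappa^\nu$. Consequently,

$$\Pr(Y+v\subset U)\ge\kappa^\nu e^{-\nu}=e^{-L'}=L^{10}/k .$$

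Each translate of $Y$ meets at most $|Y|^2$ translates. A greedy choice therefore gives at least $h/L^4$ shifts with disjoint translates. The probability that all of them fail is at most $\exp(-hL^6/k)\le e^{-L^4}$.

There are at most $(k+2)^{L^2}$ possible sets $Y$, so $U$ is universal with probability $1-o(1/L)$. By Markov's inequality, $|U|\le(1+1/L)\mathbb E|U|$ with probability at least $1/(L+1)$. Hence both events occur for some $U$. ∎

For slowly growing $m$ we combine Lemma 4 with the Singer-type sets of [10].

**Lemma 5** *If $m\to\infty$ and $m\le\sqrt{\log k}$, there is an $(m,k)$-universal set of size at most $(1+o(1))\,e\,k^{1-1/m}/m$.*

*Proof* Since $k^{1/m}\to\infty$, the prime number theorem gives a prime $\ell\ge k^{1/m}/e$ with $\ell=(1+o(1))k^{1/m}/e$. Put

$$h=\frac{\ell^{m+1}-1}{\ell-1},\qquad G=\lfloor k/h\rfloor+m.$$

As $\ell^m\le h\le2\ell^m$, we have $\log G=(1+o(1))m$ and $G=(1+o(1))k/h$.

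Let $\gamma$ generate the multiplicative group of $\mathbb F_{\ell^{m+1}}$, and let $W$ be an $\mathbb F_\ell$-linear hyperplane in this field. Since $\gamma^h\in\mathbb F_\ell$, the condition $\gamma^u\in W$ depends only on $u$ modulo $h$. The set $U_0=\{0\le u<h:\gamma^u\in W\}$ has $(\ell^m-1)/(\ell-1)\le h/\ell$ elements.

Let $U_1$ be an $(\infty,G)$-universal set from Lemma 4, and put $U=hU_1+U_0$. Then

$$|U|\le(1+o(1))\frac{G}{\log G}\cdot\frac h\ell=(1+o(1))\frac{k}{m\ell},$$

which is the stated bound.

Given $\beta$, the conditions $y\gamma^{\beta_i}\in W$ are $m$ linear equations in a space of dimension $m+1$. They have a solution $y=\gamma^{v}$ with $0\le v<h$. Thus $\beta_i+v=hb_i+u_i$, where $u_i\in U_0$, $b_i\ge0$ and $\sum_ib_i\le G$. Choose $v'$ with all $b_i+v'\in U_1$. Then all $\beta_i+v+hv'$ lie in $U$. ∎

For fixed $m$, the sharp constant requires using almost all points of $A^m$. We degenerate the interpolation matrix to block diagonal form, in the manner of Draisma's tropical method [11]. The partition of the monomials is matched to a Gumbel distribution of the logarithms of the weights.

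**Lemma 6** *For fixed $m\ge2$ and $d=m-1$, we have $a_m(k)\le(1+o(1))(k^d/d!)^{1/m}$ as $k\to\infty$.*

*Proof* Fix $0<\delta<1$. Constants and $o(1)$ terms may depend on $m$ and $\delta$. Put

$$k'=(1+m\delta)k,\qquad R=\lfloor k^{1-1/(2m)}\rfloor,\qquad q=(1+\delta)\bigl(k'^{\,d}/d!\bigr)^{1/m}.$$

Then $q/R\to0$ and $k/R\to\infty$. We regard a vector in $\mathbb R^d$ as a vector in $\mathbb R^m$ with last coordinate zero. For $s\in\mathbb R^d$ let

$$\Phi(s)=\log\sum_{i=1}^me^{s_i},\qquad J(s)=\prod_{i=1}^me^{s_i-\Phi(s)}.$$

The Hessian of $\Phi$ is positive definite, and direct computation shows that its determinant is $J(s)$.

*Step 1: a partition of the monomials.* Let $\mathcal M$ be the set of exponents of the monomials of degree $k$. For $\xi\in[0,1]^d$, define on $\mathbb Z^d$

$$\psi(y)=k'R\,\Phi(y/R)-\sum_{i\le d}(\delta k+\xi_i)y_i .$$

For $\alpha\in\mathcal M$, let $y(\alpha)$ maximize $\alpha\cdot y-\psi(y)$. Equivalently, it maximizes $\sigma\cdot y-R\Phi(y/R)$, where $\sigma_i=(\alpha_i+\delta k+\xi_i)/k'$ for $i\le d$.

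For large $k$, the numbers $\sigma_i$ and $1-\sum_i\sigma_i$ are bounded below by a positive constant. Hence $\sigma\cdot s-\Phi(s)\le-c|s|$. A maximizer therefore exists, and comparison with $y=0$ gives $|y(\alpha)|\le CR$. Choosing $\xi$ outside countably many hyperplanes makes every maximizer unique.

We claim that, uniformly for $|y|\le CR$,

$$\#\{\alpha:y(\alpha)=y\}\le(1+o(1))(k'/R)^dJ(y/R). \tag{3}$$

Let $\Gamma$ be the Hessian of $\Phi$ at $y/R$. Consider the Voronoi cell

$$V=\{x:\ x^T\Gamma z\le\tfrac12z^T\Gamma z\ \text{ for all }z\in\mathbb Z^d\},$$

which has volume one. The matrices $\Gamma$ range over a compact set of positive definite matrices. So $V$ contains a fixed ball about the origin, and only $z$ of bounded length are needed to define it.

If $y(\alpha)=y$, comparison with $y+z$ and Taylor's formula give, for these $z$,

$$R\bigl(\sigma-\nabla\Phi(y/R)\bigr)\cdot z\le\tfrac12z^T\Gamma z+O(1/R).$$

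Thus $(\alpha_1,\dots,\alpha_d)$ lies in a fixed translate of $(1+O(1/R))(k'/R)\Gamma V$. This convex body has inradius tending to infinity, so it contains at most $1+o(1)$ times its volume in lattice points. This proves (3).

*Step 2: a random supply of words.* Let $g(s)=\exp(s-e^s)$, which has integral one, and put $\varrho(u)=(q/R)g(u/R)$. Form independent random sets $U,U'\subset\mathbb Z$, including each $u$ independently with probabilities $\varrho(u)$ and $\delta\varrho(u)$, respectively.

Create one symbol for each $u\in U$ and $m$ symbols for each $u\in U'$, and call $u$ their *level*. By Chebyshev's inequality, with probability $1-o(1)$ the number of symbols is at most $(1+o(1))(1+m\delta)q$.

Fix $|y|\le CR$, and let $Y$ be the set of its $m$ coordinates. Suppose first that $|Y|=m$. Call $v\in\mathbb Z$ *good* if

$$U\cap(v+Y+Y-Y)=v+Y.$$

Distinct good shifts give disjoint translates. Indeed, if $v+Y$ meets $v'+Y$, then $v'+Y\subset U\cap(v+Y+Y-Y)=v+Y$, which forces $v=v'$.

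Since $\max\varrho\to0$, a shift is good with probability $(1+o(1))\prod_i\varrho(y_i+v)$. The substitution $\tau=e^x$ gives

$$\int_{\mathbb R}\prod_{i=1}^mg(s_i+x)\,dx=e^{\sum_is_i}\int_0^\infty\tau^{d}\exp\Bigl(-\tau\sum_ie^{s_i}\Bigr)d\tau=d!\,J(s).$$

By Riemann sums, uniformly in $y$, the expected number of good shifts is

$$\Lambda=(1+o(1))\,q^mR^{-d}\,d!\,J(y/R)=(1+o(1))(1+\delta)^m(k'/R)^dJ(y/R). \tag{4}$$

In particular, $\Lambda\ge ck^{1/4}$.

Each event depends on at most $m^3$ sites. We can therefore split the shifts into $m^6+1$ classes, within each of which the events are independent. By Chernoff's bound, the count in a class falls short of its mean by more than $\epsilon\Lambda$ with probability at most $e^{-\epsilon^2\Lambda/2}$. Take $\epsilon$ small in terms of $m$ and $\delta$. Then, except with probability $O(e^{-ck^{1/4}})$, the number of good shifts exceeds the bound in (3).

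If $|Y|<m$, use $U'$ in place of $U$. The expected number of good shifts is now at least $cR(q/R)^{m-1}$. The bound in (3) is $O(R(q/R)^m)$, which is of smaller order, so the same conclusion holds. The $m$ symbols at each level let us use different symbols in repeated coordinates.

There are only $O(R^d)$ vectors $y$. Hence we can fix $U$ and $U'$ for which all these conclusions hold. Assign different good shifts $v(\alpha)$ to the exponents in each class $\{\alpha:y(\alpha)=y\}$. This gives each $\alpha$ a word of $m$ symbols with levels $y_i(\alpha)+v(\alpha)$, and no symbol occurs twice among the words of one class.

*Step 3: the determinant.* Give a symbol $b$ of level $u$ the real value $\zeta_bX^u$, where $X>1$. Let $w(\alpha)\in\mathbb R^m$ be the value of the word assigned to $\alpha$, and consider the square matrix

$$\bigl(w(\alpha)^\beta\bigr)_{\alpha,\beta\in\mathcal M}.$$

Divide row $\alpha$ by $X^{kv(\alpha)+\psi(y(\alpha))}$ and column $\beta$ by $X^{\beta\cdot y(\beta)-\psi(y(\beta))}$. By uniqueness of the maximizers, the remaining power of $X$ is zero when $y(\alpha)=y(\beta)$ and negative otherwise. As $X\to\infty$, the matrix therefore tends to a block diagonal matrix with one block for each class.

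In one block, the rows use disjoint sets of variables $\zeta_b$, and the columns are distinct monomials. Different permutations contribute different monomials to its determinant, which is thus a nonzero polynomial. Choose the $\zeta_b$ so that no block determinant vanishes, and then take $X$ large. The matrix is invertible, so the values of the symbols form an $(m,k)$-complete set.

Its size is at most $(1+o(1))(1+m\delta)q$. Letting $\delta\to0$ completes the proof. ∎

## 4 Proofs of Theorems 1 and 2

**Proof of Theorem 2** If $A$ is $(m,k)$-complete, no nonzero form of degree $k$ in the first $j$ variables vanishes on $A^j$. Hence

$$|A|^j\ge\binom{k+j-1}{j-1}\ge\frac{k^{j-1}}{(j-1)!},$$

which is the lower bound.

For the uniform upper bound, it suffices to show that every sequence of pairs $(m,k)$ with $k\to\infty$ has a subsequence on which the bound holds. We may pass to one of three cases:

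- $m$ is constant, and Lemma 6 applies.
- $m\to\infty$ with $m\le\sqrt{\log k}$, and Lemmas 3 and 5 apply.
- $m\ge\sqrt{\log k}$, and Lemmas 3 and 4 apply.

In the last two cases we use $((j-1)!)^{1/j}=(1+o(1))j/e$. The final assertion follows from Lemmas 3 and 4 with $m=\infty$. ∎

**Proof of Theorem 1(i)** Put $k=17n$ and $j'=j(m,k)$. Theorem 2, together with $a_m(k)\le k+1$ for bounded $k$, gives $a_m(k)\le Ck^{1-1/j'}/j'$. Either $j'=j$, or $j'>j=\lfloor\log n\rfloor$ and $n^{-1/j}\ge e^{-3/2}$. In both cases $a_m(k)\le Cn^{1-1/j}/j$, with a new absolute constant.

Take the hidden layer from Lemma 2(a), using a smallest complete set and $\eta=4^{-n}$. Let $t\in T_n$ be a best approximation to $f$, so that $\|t\|_p\le2\|f\|_p$. Lemma 1 gives $P\in\mathcal P_k$ with $\|t-P\|_p\le2\cdot4^{-n}\|f\|_p$. In particular, $\|P\|_1\le4\|f\|_p$. The corresponding network satisfies

$$\|f-N\|_p\le E_n(f)_p+6\cdot4^{-n}\|f\|_p\le E_n(f)_p+2^{-n}\|f\|_p .\qquad∎$$

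**Proof of Theorem 1(ii)** Put $q=|A|$ and $a=\lceil2q^{j/(j-1)}\rceil$. The hypothesis gives $q\le(n/(9j))^{1-1/j}$, and therefore $3aj\le n$.

There are $(a+1)^j$ monomials in $j$ variables with all exponents at most $a$, and they have at most $j(a+1)$ different degrees. Some degree thus contains at least $(a+1)^{j-1}/j>q^j$ of them. Consequently a nonzero form $H$, of degree at most $a$ in each variable, vanishes on $A^j$. Define

$$\omega(x)=\prod_{i=1}^j(1+\cos x_i)^a,\qquad g=H(\partial)\omega .$$

Then $g$ is a real trigonometric polynomial of degree at most $a$ in each of $x_1,\dots,x_j$.

Let $\omega_0$ and $g_0$ be the restrictions of $\omega$ and $g$ to $[-\pi,\pi]^j$, extended by zero. Each factor of $\omega$ vanishes to order $2a$ at $\pm\pi$. Integration by parts therefore gives

$$\hat g_0(\xi)=H(i\xi)\,\hat\omega_0(\xi).$$

In particular, $g\ne0$.

For $w\in A^j$, the transform $\hat g_0$ vanishes on the line $\mathbb Rw$. So the image of the measure $g_0\,dx$ under $x\mapsto w\cdot x$ is zero, and $g_0$ annihilates every locally bounded Borel function of $w\cdot x$. Fixing $x_{j+1},\dots,x_m$ and applying Fubini's theorem, we get $\langle N,g\rangle=0$ for every network with inner weights in $A$. For $p=2$, take $t=g$.

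For general $p$, let $p'$ be the conjugate exponent. Choose $h$, depending only on the first $j$ variables, with $\|h\|_p=1$ and $\langle h,g\rangle=\|g\|_{p'}$. When $p=1$, use a signed unit point mass in these variables.

Let $F_l$ be the Fejér kernel with coefficients $(1-|r|/l)_+$. The even kernel $\frac32F_{3a}-\frac12F_a$ has $L^1$ norm at most $2$ and degree below $3a$, and it reproduces all frequencies up to $a$. Convolve $h$ with it in each of the $j$ variables. The result $t$ lies in $T_n$ and satisfies $\|t\|_p\le2^j$ and $\langle t,g\rangle=\|g\|_{p'}$. Hence

$$\|t-N\|_p\ge\frac{\langle t-N,g\rangle}{\|g\|_{p'}}=1\ge2^{-j}\|t\|_p .\qquad∎$$

**Remark 2** Some additive term is necessary for any saving in order. Suppose that $\inf_N\|f-N\|_p\le CE_n(f)_p$ for all $f$, with inner weights in a finite set $A$. Then each $\cos(r_1x_1+r_2x_2)$ with $|r_1|+|r_2|\le n$ is a limit of networks.

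Let $H$ be the product of the forms $w_2\xi_1-w_1\xi_2$ over the nonzero $(w_1,w_2)\in A^2$. Since $H(\partial)$ annihilates all the networks, $H(r_1,r_2)=0$. Thus $A^2$ contains a vector in each of at least $cn^2$ directions, and $|A|\ge c'n$. Without the additive term, the $2n+1$ values of [1] are therefore optimal in order.

## 5 Numerical Examples

The following examples are exact and can be checked by hand.

**Example 1** Let $m=2$ and $A=\{1,2,16,64\}$. The ratios of elements of $A$ are the thirteen numbers $2^l$, $|l|\le6$. A nonzero binary form of degree $12$ cannot vanish in thirteen directions, so $A$ is $(2,12)$-complete. Three values give at most nine directions. Hence $a_2(12)=4$, while the general bound of Lemma 3 is $13$.

**Example 2** The set $U=\{0,1,\dots,\lfloor2k/3\rfloor\}\cup\{k\}$ is $(\infty,k)$-universal. If the largest entry $b$ of $\beta$ is at most $2k/3$, no shift is needed. Otherwise shift by $k-b$. The largest entry moves to $k$, and all the others move to at most $2(k-b)<2k/3$.

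For $k=4$ we obtain $A=\{1,2,4,16\}$. Thus every quartic form, in any number of variables, is a linear combination of fourth powers of linear forms with coefficients in this set.

## 6 Conclusions

We have determined the order of the number of distinct inner weights needed to match $E_n(f)_p$ up to $2^{-n}\|f\|_p$, uniformly in the dimension and in $p$. It is $n^{1-1/m}/m$ for $2\le m\le\log n$, and $n/\log n$ for larger $m$. For algebraic polynomials, the counting bound is asymptotically exact in every dimension.

Three questions remain open. We have not found the leading constant in Theorem 1. Our construction gives no useful bound on the output weights, and such a bound may increase the number of values needed. Finally, our sets are far from equally spaced, and we do not know whether $O(k/\log k)$ consecutive integers can be $(m,k)$-complete for all $m$.
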